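\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\Ex}{E_{\mathrm{x}}^{\prime}}
\newcommand{\Eex}{E_{\mathrm{ex}}^{\prime}}
\newcommand{\EJone}{E_{J,1}^{\mathrm{ex}}}
\newcommand{\EJtwo}{E_{J,2}^{\mathrm{ex}}}
\newcommand{\EJr}{E_{J}^{\mathrm{r}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dleq}{\mathrel{\dot{\leq}}}
\newcommand{\dgeq}{\mathrel{\dot{\geq}}}

\begin{document}
\title{Locally Optimal Channel Codes Attain the Weak Expurgated Exponent, and Sometimes No More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code is locally optimal if no change of a single codeword lowers its error probability. We show that, for equiprobable messages, every locally optimal code on a discrete memoryless channel attains the weak expurgated exponent, which is the channel term of Csisz\'ar's second expurgated source-channel exponent. On a certain five-input channel, at one rate, some locally optimal codes attain nothing more and lose half of the random-coding exponent. When an arbitrarily small relative improvement is tolerated, we determine the exponent of the worst such code on channels that have distinct rows and are invariant under the translations of a finite field. It is the larger of the weak expurgated and random-coding exponents. This holds for the uniform source on that field at all rates below capacity except at most one, and for every transmissible discrete memoryless source outside the expurgated range.
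\end{abstract}

\section{Introduction}
Consider a discrete memoryless source (DMS) whose distribution $P_V$ is positive on a finite alphabet $\mcl{V}$ with $|\mcl V|\geq2$. It emits the message $\bs v\in\mcl V^k$ with probability $p_{\bs v}=\prod_{i}P_V(v_i)$. A code $\mcl C$ assigns to each message a codeword $\bs x_{\bs v}\in\mcl X^n$, repetitions being allowed. The codeword is sent over a discrete memoryless channel (DMC) $W$ with finite alphabets $\mcl X,\mcl Y$ and capacity $C$. Decoding is always maximum a posteriori, so the error probability is
\begin{align}\label{eq-pe}
p_e(\mcl C)=1-\sum_{\bs y}\max_{\bs v}\,p_{\bs v}W^n(\bs y|\bs x_{\bs v}).
\end{align}
The symbol $t$ stands for $k/n$ in finite-length bounds and for its limit, assumed positive, in asymptotic statements. A sequence of codes attains the exponent $E$ if $p_e\leq e^{-nE+o(n)}$.

Csisz\'ar obtained a random-coding exponent \cite{cs80} and two expurgated exponents \cite{cs82} for this problem. The latter were rederived by Scarlett et al.\ \cite{scarlett}, and Moeini and Guill\'en i F\`abregas \cite{moeini} showed that two classes of messages suffice for the second. That exponent is built on the \emph{weak} expurgated exponent, which enters the proof in \cite{moeini} when the composition of one of two competing codewords is replaced by the least favourable one. This makes it look like a by-product of the bounding technique.

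We ask whether the weak exponent is the exact answer to some coding problem, and we find such a problem in local search. Suppose that a code is improved one codeword at a time until no further improvement is possible. What exponent is then guaranteed? For equiprobable messages, we show that the weak exponent always is, and we give a channel and a rate at which nothing more is. For translation-invariant channels, and with an arbitrarily small positive tolerance in the stopping rule, we determine the guaranteed exponent exactly. In the expurgated range this last result requires a uniform source. The answer there is the weak exponent, even on channels where the usual expurgated exponent is larger.

Our achievability arguments descend from the maximal codes of Gilbert \cite{gilbert} and Feinstein \cite{feinstein}. The link between expurgation and covering goes back to Omura \cite{omura}, and an exchange argument underlies the graph decomposition method of Csisz\'ar and K\"orner \cite{ck}. Expurgated exponents are known to be exact for particular ensembles, such as typical linear codes \cite{bargforney} and random Gilbert--Varshamov codes \cite{rgv}; the latter construction was extended to source-channel coding in \cite{rgvjscc}. Ensemble results do not say how far a code can subsequently be improved, and this is the main difficulty in our converse. Barman and Fawzi \cite{barman} studied greedy optimization of \eqref{eq-pe} for equiprobable messages. Their guarantee is a constant factor in the probability of success. We are not aware of earlier work on the error exponent of the worst local optimum.

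\emph{Notation:} Logarithms are natural and vectors are in boldface. The relations $\doteq$, $\dleq$ and $\dgeq$ hold up to a factor $e^{o(n)}$. We abbreviate $W(\cdot|x)$ to $W_x$ and $W^n(\cdot|\bs x)$ to $W^n_{\bs x}$. The Bhattacharyya distance is $d_B(x,\bar x)=-\log\sum_y\sqrt{W_x(y)W_{\bar x}(y)}$, extended additively to vectors. The number $N_k$ of source types is polynomial in $k$. A channel is \emph{singular} if, for each $y$, all nonzero values of $W(y|x)$ are equal, as in an erasure channel.

\section{Expurgated and Random-Coding Error Exponents}
This section collects the exponents and the known converses that we use. The source enters through
\begin{align}
E_s(\rho)\triangleq(1+\rho)\log\sum_vP_V(v)^{\frac1{1+\rho}},\qquad e(R)\triangleq\sup_{\rho\geq0}\{\rho R-E_s(\rho)\}.
\end{align}
After optimization of the composition, the weak expurgated exponent is $\Eex(R)\triangleq\sup_{\rho\geq1}\{\Ex(\rho)-\rho R\}$, where
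\begin{align}\label{eq-weak}
\Ex(\rho)\triangleq\max_Q\min_{Q'}\;-\rho\sum_xQ(x)\log\sum_{\bar x}Q'(\bar x)e^{-d_B(x,\bar x)/\rho}.
\end{align}
The Csisz\'ar--K\"orner--Marton exponent $E_{\mathrm{ex}}(Q,R)$ is the minimum of $\E[d_B(X,\bar X)]+I(X;\bar X)-R$ over pairs with both marginals equal to $Q$ and $I(X;\bar X)\leq R$. The two exponents of \cite{cs82} are
\begin{align}
\EJone\triangleq\max_Q\min_{R\geq0}\{te(R/t)+E_{\mathrm{ex}}(Q,R)\},\qquad
\EJtwo\triangleq\min_{R\geq0}\{te(R/t)+\Eex(R)\}.
\end{align}
In terms of the concave hull $\overline{E}{}^{\prime}_{\mathrm x}$ of $\Ex$ on $[1,\infty)$, the second one reads \cite{scarlett,moeini}
\begin{align}\label{eq-hull}
\EJtwo=\sup_{\rho\geq1}\{\overline{E}{}^{\prime}_{\mathrm x}(\rho)-tE_s(\rho)\}.
\end{align}
For random coding, let
\begin{align}
E_0(Q,\rho)\triangleq-\log\sum_y\Big(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},
\end{align}
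and put $E_0(\rho)\triangleq\max_QE_0(Q,\rho)$ and $E_{\mathrm r}(R)\triangleq\max_{\rho\in[0,1]}\{E_0(\rho)-\rho R\}$. The exponent of \cite{cs80} is
\begin{align}
\EJr\triangleq\min_{R\geq0}\{te(R/t)+E_{\mathrm r}(R)\}.
\end{align}
For a uniform source and $R=t\log|\mcl V|$, we have $\EJtwo=\Eex(R)$ and $\EJr=E_{\mathrm r}(R)$. The following facts are known.

\begin{lemma}\label{lem-known}
Suppose that $tH(P_V)<C$ and that the uniform distribution maximizes $E_0(Q,\rho)$ for every $\rho\geq0$.
\begin{enumerate}
\item The function $E_0(\rho)-tE_s(\rho)$ is concave, and its maximum over $[0,1]$ is $\EJr$. If its slope at $\rho=1$ is negative, then every sequence of codes has $p_e\dgeq e^{-n\EJr}$ \cite{cs80}, \cite[Th.~1]{zhong}.
\item If the codewords are independent and uniform on $\mcl X^n$, then $\E[p_e]\doteq e^{-n\EJr}$ \cite[Th.~3]{tauste}, \cite[Prob.~5.16]{gallager}.
\end{enumerate}
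\end{lemma}

\section{Main Results}
We first give bounds that hold for every local optimum, and then two converses. Let $\mcl C_{\bs v\to\bs x}$ be the code obtained from $\mcl C$ by assigning the codeword $\bs x$ to $\bs v$. The sum of the improvements available to the individual messages is
\begin{align}
G(\mcl C)\triangleq\sum_{\bs v}\Big[p_e(\mcl C)-\min_{\bs x\in\mcl X^n}p_e(\mcl C_{\bs v\to\bs x})\Big].
\end{align}
We call $\mcl C$ \emph{locally optimal} if $G(\mcl C)=0$. For $0\leq\eta<1$, we call it \emph{$\eta$-locally optimal} if $G(\mcl C)\leq\eta\,p_e(\mcl C)$. The largest error probability of an $\eta$-locally optimal code is denoted by $p^\star(k,n,\eta)$. It is well defined because optimal codes are locally optimal.

\subsection{Arbitrary Channels}
Define the cost of placing the message $\bs v$ at $\bs x$ as
\begin{align}\label{eq-psi}
\psi_{\bs v}(\bs x)\triangleq\sum_{\bs y}\min\Big\{p_{\bs v}W^n(\bs y|\bs x),\ \max_{\bs u\neq\bs v}p_{\bs u}W^n(\bs y|\bs x_{\bs u})\Big\}.
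\end{align}
The first lemma expresses local optimality in terms of these costs.

\begin{lemma}\label{lem-cost}
Every code satisfies
\begin{align}\label{eq-cost}
G(\mcl C)=\sum_{\bs v}\Big[\psi_{\bs v}(\bs x_{\bs v})-\min_{\bs x}\psi_{\bs v}(\bs x)\Big],\qquad
p_e(\mcl C)\leq\sum_{\bs v}\psi_{\bs v}(\bs x_{\bs v})\leq2p_e(\mcl C).
\end{align}
Consequently, every $\eta$-locally optimal code has $(1-\eta)p_e(\mcl C)\leq\sum_{\bs v}\min_{\bs x}\psi_{\bs v}(\bs x)$.
\end{lemma}

A message that moves can choose its own composition, but it has no control over the other codewords. The next lemma shows that the weak function \eqref{eq-weak} is suited to this situation.

\begin{lemma}\label{lem-insert}
For $\rho\geq1$,
\begin{align}\label{eq-game}
e^{-\Ex(\rho)/\rho}=\min_Q\max_{\bar x}\sum_xQ(x)e^{-d_B(x,\bar x)/\rho}.
\end{align}
Moreover, for any finite family of words $\bs x_j\in\mcl X^n$ and weights $w_j\geq0$,
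\begin{align}\label{eq-insert}
\min_{\bs x}\sum_jw_je^{-d_B(\bs x,\bs x_j)}\leq\Big(\sum_jw_j^{1/\rho}\Big)^{\rho}e^{-n\Ex(\rho)}.
\end{align}
\end{lemma}

Together, the two lemmas give an expurgated bound for codes from which nothing has been expurgated.

\begin{theorem}\label{thm-ex}
For every DMS, every DMC and every $\rho\geq1$, each $\eta$-locally optimal code satisfies
\begin{align}\label{eq-ex}
(1-\eta)p_e(\mcl C)\leq\exp\Big(-n\Ex(\rho)+\frac k2\big[E_s(1)+E_s(2\rho-1)\big]\Big).
\end{align}
In particular, if the source is uniform, then $(1-\eta)p_e(\mcl C)\leq e^{-n\EJtwo}$. If the channel is singular, the source term in \eqref{eq-ex} can be replaced by $kE_s(\rho)$ for every DMS.
\end{theorem}

The corresponding random-coding bounds are as follows.

\begin{theorem}\label{thm-rc}
For every DMS and every DMC, each $\eta$-locally optimal code satisfies
\begin{align}\label{eq-half}
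(1-\eta)p_e(\mcl C)\leq N_k\,e^{-n\EJr/2}.
\end{align}
If $\rho\in[0,1]$ and some maximizer of $E_0(\cdot,\rho)$ is positive on all of $\mcl X$, then also
\begin{align}\label{eq-full}
(1-\eta)p_e(\mcl C)\leq e^{-nE_0(\rho)+kE_s(\rho)}.
\end{align}
\end{theorem}

\begin{remark}
For binary-input channels the condition of \eqref{eq-full} always holds, and \eqref{eq-game} shows that $\Ex$ is Gallager's expurgated function. With equiprobable messages, every locally optimal code on such a channel therefore attains both classical exponents. Above the critical rate, it attains the reliability function.
\end{remark}

\subsection{Regular Channels}
Borrowing the term from \cite{delsarte}, we call $W$ \emph{regular} if $\mcl X$ is a finite field $\F_q$, the rows $W_x$ are distinct, and for every $g\in\F_q$ there is a permutation $\pi_g$ of $\mcl Y$ such that $W(\pi_g(y)|x+g)=W(y|x)$ for all $x,y$. Provided that their rows are distinct, binary-input output-symmetric channels, $q$-ary erasure channels and additive-noise channels on $\F_q$ are all regular.

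For a regular channel, $d_B(x,\bar x)=d(\bar x-x)$ for an even function $d$. The uniform input maximizes $E_0(\cdot,\rho)$ and solves \eqref{eq-game}, by convexity and symmetry. Let $\mcl Z\triangleq\{z:d(z)<\infty\}$, and let $P_\rho$ be the distribution on $\mcl Z$ proportional to $e^{-d(z)/\rho}$. With
\begin{align}
R(\rho)\triangleq\log q-H(P_\rho),\qquad\Delta(\rho)\triangleq\sum_{z\in\mcl Z}P_\rho(z)d(z),
\end{align}
we have
\begin{align}\label{eq-regular}
\Ex(\rho)=-\rho\log\frac1q\sum_ze^{-d(z)/\rho}=\Delta(\rho)+\rho R(\rho),\qquad \Ex(1)=E_0(1).
\end{align}
As $\rho$ runs from $1$ to $\infty$, the rate $R(\rho)$ moves continuously from $R_{\mathrm x}\triangleq R(1)$ to $R_*\triangleq\log(q/|\mcl Z|)$. Finally, let $\tilde P_V$ be the distribution proportional to $\sqrt{P_V}$, and let $R_1\triangleq tH(\tilde P_V)$, which is the slope of $tE_s$ at $\rho=1$. We refer to the case $R_1\leq R_{\mathrm x}$ as the expurgated range. The next theorem is our main result.

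\begin{theorem}\label{thm-main}
Let $W$ be regular, let $k/n\to t$ with $tH(P_V)<C$, and let $\eta_n\in(0,\frac12]$ satisfy $\log\eta_n=o(n)$. Assume that either
\begin{enumerate}
\item[(i)] $P_V$ is uniform on $\F_q$ and $t\log q\neq R_*$, or
\item[(ii)] $P_V$ is arbitrary and $R_1>R_{\mathrm x}$.
\end{enumerate}
Then
\begin{align}\label{eq-main}
\lim_{n\to\infty}-\frac1n\log p^\star(k,n,\eta_n)=\max\big\{\EJr,\ \EJtwo\big\}.
\end{align}
\end{theorem}

Running local search from a random code does not prove the converse in the expurgated range, since the search might reach a much better code before it stops. We instead optimize over all codes that are invariant under a fixed linear code of slightly smaller rate. The covering property of that linear code limits the exponent of every invariant code. At the same time, its own error probability is so small that breaking the invariance at one codeword gains almost nothing.

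\begin{remark}
The limit \eqref{eq-main} can be smaller than the optimal exponent. Let $q=5$, and let the output equal $x$ or $x+1$ with probability $\frac12$ each. For equiprobable messages and $\log\frac53<R<\log2$, the limit is finite, whereas $\EJone=\infty$ because the inputs $0$ and $2$ cannot be confused. Hence $\EJtwo$ cannot be replaced by $\EJone$ in Theorem~\ref{thm-main}.
\end{remark}

\subsection{Exact Local Optima}
We now remove the tolerance for one particular channel. Let $\mcl A$ and $\mcl B$ be disjoint sets with $|\mcl A|=2$ and $|\mcl B|=3$. Let $V$ be the symmetric channel on $\mcl B$ whose rows are permutations of $(1-\varepsilon,\frac\varepsilon2,\frac\varepsilon2)$. Take $\mcl X=\mcl A\cup\mcl B$, $\mcl Y=\mcl A\times\mcl B$, and
\begin{align}\label{eq-example}
W(a,b|x)=\begin{cases}\frac13\,\mathbf 1\{a=x\},&x\in\mcl A,\\[2pt] \frac12\,V(b|x),&x\in\mcl B.\end{cases}
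\end{align}

\begin{theorem}\label{thm-exact}
Let the source be uniform and ternary, and let $t=\log2/\log3$. There is an $\varepsilon\in(0,\frac23)$ for which the channel \eqref{eq-example} has the following property. Along an infinite sequence of pairs $(k,n)$ with $k/n\to t$, there are locally optimal codes $\mcl C_n$ such that
\begin{align}
\lim_{n\to\infty}-\frac1n\log p_e(\mcl C_n)=\EJtwo=\tfrac12\EJr>0.
\end{align}
\end{theorem}

Thus Theorem~\ref{thm-ex} can be tight at $\eta=0$, and the factor $\frac12$ in \eqref{eq-half} is the best possible. The example also shows that \eqref{eq-full} fails without its condition on the maximizer.

\section{Greedy Coding}
For a nonuniform source, the source term in \eqref{eq-ex} exceeds $kE_s(\rho)$ when $\rho>1$. The reason is that a probable message must keep away from all the improbable ones when it moves. This difficulty disappears if the messages are placed in order.

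Number the messages so that $p_1\geq p_2\geq\cdots$. We call a code \emph{greedy} if, for each $i$, the codeword $\bs x_i$ maximizes $\sum_{\bs y}\max_{j\leq i}p_jW^n(\bs y|\bs x_j)$ given $\bs x_1,\ldots,\bs x_{i-1}$. Ties may be broken arbitrarily. This is the rule of \cite{barman} with a prior. Unlike the constructions in \cite{moeini,rgvjscc}, it involves no classes, compositions or thresholds.

\begin{theorem}\label{thm-greedy}
For every DMS, every DMC and every $\rho\geq1$, each greedy code satisfies
\begin{align}\label{eq-greedy}
p_e(\mcl C)\leq e^{-n\Ex(\rho)+kE_s(\rho)}.
\end{align}
Hence $p_e(\mcl C)\leq e^{-n\EJtwo}$ whenever $\Ex$ is concave. On a singular channel, $p_e(\mcl C)\leq(1+k\log|\mcl V|)\,e^{-n\EJtwo}$ whether or not $\Ex$ is concave.
\end{theorem}

On singular channels, the greedy rule therefore reaches the concave hull in \eqref{eq-hull} without being given the two classes of \cite{moeini}.

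Two questions are not settled here. We do not know whether Theorem~\ref{thm-main} remains true with $\eta_n=0$. Nor have we determined the exponent of the worst local optimum for nonuniform sources in the expurgated range, where Theorems~\ref{thm-ex} and~\ref{thm-rc} give only lower bounds on it.

\section{Proofs}
The achievability results are proved first, followed by the two converses.

\subsection{Proof of Lemmas \ref{lem-cost} and \ref{lem-insert}}
Applying $\max\{a,b\}=a+b-\min\{a,b\}$ in \eqref{eq-pe} shows that $p_e(\mcl C_{\bs v\to\bs x})-\psi_{\bs v}(\bs x)$ does not depend on $\bs x$. This gives the identity in \eqref{eq-cost}. For a fixed $\bs y$, list the numbers $p_{\bs v}W^n(\bs y|\bs x_{\bs v})$ as $f_1\geq f_2\geq\cdots$. This output contributes $\sum_{i\geq2}f_i$ to $p_e(\mcl C)$, and it contributes $f_2+\sum_{i\geq2}f_i$ to $\sum_{\bs v}\psi_{\bs v}(\bs x_{\bs v})$. Lemma~\ref{lem-cost} follows.

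For Lemma~\ref{lem-insert}, let $K$ be the symmetric matrix with entries $e^{-d_B(x,\bar x)/\rho}$, and let $\lambda$ be the right-hand side of \eqref{eq-game}. By the minimax theorem, there are distributions $Q^-$ and $Q^+$ with
\begin{align}
(KQ^-)(x)\leq\lambda\leq(KQ^+)(x)\quad\text{for all }x.
\end{align}
Taking $Q'=Q^+$ in \eqref{eq-weak} gives $\Ex(\rho)\leq-\rho\log\lambda$. Conversely, Jensen's inequality gives, for every $Q'$,
\begin{align}
\sum_xQ^-(x)\log(KQ')(x)\leq\log\sum_{\bar x}Q'(\bar x)(KQ^-)(\bar x)\leq\log\lambda.
\end{align}
This proves \eqref{eq-game}. Now let $\bs X$ have independent entries with distribution $Q^-$. Since $\rho\geq1$,
\begin{align}
\E\Big[\Big(\sum_jw_je^{-d_B(\bs X,\bs x_j)}\Big)^{1/\rho}\Big]\leq\sum_jw_j^{1/\rho}\,\E\big[e^{-d_B(\bs X,\bs x_j)/\rho}\big]\leq\lambda^n\sum_jw_j^{1/\rho},
\end{align}
which implies \eqref{eq-insert}.

\subsection{Proof of Theorems \ref{thm-ex} and \ref{thm-greedy}}
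The cost \eqref{eq-psi} is at most the sum over $\bs u\neq\bs v$ of the pairwise terms
\begin{align}\label{eq-pair}
\sum_{\bs y}\min\{p_{\bs v}W^n(\bs y|\bs x),\,p_{\bs u}W^n(\bs y|\bs x_{\bs u})\}\leq\sqrt{p_{\bs v}p_{\bs u}}\;e^{-d_B(\bs x,\bs x_{\bs u})}.
\end{align}
Lemmas~\ref{lem-cost} and~\ref{lem-insert} then yield
\begin{align}
(1-\eta)p_e(\mcl C)\leq\sum_{\bs v}\sqrt{p_{\bs v}}\,\Big(\sum_{\bs u}p_{\bs u}^{\frac1{2\rho}}\Big)^{\rho}e^{-n\Ex(\rho)},
\end{align}
which is \eqref{eq-ex}. For a uniform source, the source term equals $\rho k\log|\mcl V|$, and we optimize over $\rho$.

For a singular channel, \eqref{eq-pair} holds with $\min\{p_{\bs v},p_{\bs u}\}$ in place of $\sqrt{p_{\bs v}p_{\bs u}}$. This minimum is at most
\begin{align}\label{eq-weights}
w_{\bs u}=p_{\bs v}^{\frac1{1+\rho}}\,p_{\bs u}^{\frac\rho{1+\rho}}.
\end{align}
With these weights, the right-hand side of \eqref{eq-insert}, summed over $\bs v$, is at most $e^{kE_s(\rho)-n\Ex(\rho)}$. This proves Theorem~\ref{thm-ex}.

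For a greedy code, let $\psi^<_i$ be the cost \eqref{eq-psi} of message $i$ with only the messages $j<i$ as competitors. Placing message $i$ at $\bs x$ increases the greedy objective by $p_i-\psi^<_i(\bs x)$. Hence $p_e(\mcl C)=\sum_i\min_{\bs x}\psi^<_i(\bs x)$. When $p_{\bs u}\geq p_{\bs v}$, the weight \eqref{eq-weights} is at least $\sqrt{p_{\bs v}p_{\bs u}}$. The preceding calculation therefore applies to every channel, and it gives \eqref{eq-greedy}. The claim for concave $\Ex$ follows from \eqref{eq-hull}.

On a singular channel, we may take all the weights for message $i$ equal to $p_i$. Optimizing \eqref{eq-insert} over $\rho$ separately for each $i$ gives $\min_{\bs x}\psi^<_i(\bs x)\leq p_ie^{-n\Eex(r_i)}$, where $r_i=\frac1n\log i$. Also, $i\,p_i^{1/(1+s)}\leq\sum_jp_j^{1/(1+s)}$ for all $s\geq0$, so that $i\,p_i\leq e^{-ke(r_i/t)}$. The $i$-th term is thus at most $e^{-n\EJtwo}/i$. Summing over $i\leq|\mcl V|^k$ completes the proof.

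\subsection{Proof of Theorem \ref{thm-rc}}
Fix $\rho\in[0,1]$ and a maximizer $Q$ of $E_0(\cdot,\rho)$. Put $\alpha=\frac1{1+\rho}$ and
\begin{align}
\phi(\bs y)=\sum_{\bs x}Q^n(\bs x)W^n(\bs y|\bs x)^\alpha,\qquad f(\bs y)=\max_{\bs u}p_{\bs u}W^n(\bs y|\bs x_{\bs u}).
\end{align}
Then $\sum_{\bs y}\phi^{1+\rho}=e^{-nE_0(\rho)}$ and $\sum_{\bs y}f\leq1$. We use $\min\{a,b\}\leq a^\alpha b^{1-\alpha}$, average over $\bs x\sim Q^n$, and apply H\"older's inequality to obtain
\begin{align}\label{eq-holder}
\min_{\bs x}\psi_{\bs v}(\bs x)\leq p_{\bs v}^\alpha\sum_{\bs y}\phi\,f^{1-\alpha}\leq\big(p_{\bs v}e^{-nE_0(\rho)}\big)^\alpha.
\end{align}
Consider a source type $P$, and let $R=tH(P)$. There are at most $e^{nR}$ messages of this type, each of probability $e^{-nR-kD(P\|P_V)}$. The sum of \eqref{eq-holder} over them is at most
\begin{align}
\exp\big(-n\alpha\,[\,tD(P\|P_V)+E_0(\rho)-\rho R\,]\big).
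\end{align}
For each type, choose $\rho$ to attain $E_{\mathrm r}(R)$. Since $D(P\|P_V)\geq e(H(P))$, the bracket is at least $\EJr$. As $\alpha\geq\frac12$, Lemma~\ref{lem-cost} gives \eqref{eq-half}.

If $Q$ is positive on $\mcl X$, the optimality conditions \cite[Th.~5.6.5]{gallager} hold with equality at every input letter. Therefore $\sum_{\bs y}\phi(\bs y)^\rho\,W^n(\bs y|\bs x)^\alpha=e^{-nE_0(\rho)}$ for every $\bs x$. Let $h(\bs y)=\sum_{\bs u}p_{\bs u}^\alpha W^n(\bs y|\bs x_{\bs u})^\alpha$, so that $f^{1-\alpha}\leq h^\rho$. By H\"older's inequality,
\begin{align}
\sum_{\bs y}\phi\,h^\rho\leq\Big(\sum_{\bs y}\phi^{1+\rho}\Big)^{1-\rho}\Big(\sum_{\bs y}\phi^\rho h\Big)^{\rho}=e^{-nE_0(\rho)}\Big(\sum_{\bs u}p_{\bs u}^\alpha\Big)^\rho.
\end{align}
Substituting this in the middle term of \eqref{eq-holder} and summing over $\bs v$ proves \eqref{eq-full}.

\subsection{Proof of Theorem \ref{thm-main} in the Expurgated Range}
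Let the source be uniform on $\F_q$, and let $R=t\log q$. Then $R_1=R$, so the rates $R>R_{\mathrm x}$ belong to case (ii), which is treated in the next subsection. Theorems~\ref{thm-ex} and~\ref{thm-rc} show that the lower limit in \eqref{eq-main} is at least the right-hand side. If $R<R_*$, that side is infinite, because $\Ex(\rho)\geq\rho R_*$. It remains to construct suitable codes when $R_*<R\leq R_{\mathrm x}$. In this case $\mcl Z\neq\{0\}$.

We regard codes as multisets of words, and write
\begin{align}\label{eq-omega}
\omega(\bs x,\mcl D)\triangleq\sum_{\bs y}\min\Big\{W^n(\bs y|\bs x),\ \max_{\bs u\in\mcl D}W^n(\bs y|\bs u)\Big\}.
\end{align}
With $M$ equiprobable messages, $\psi_{\bs v}(\bs x)=\omega(\bs x,\mcl C\setminus\bs x_{\bs v})/M$. The function $\omega$ is monotone and subadditive in $\mcl D$. On a regular channel it is unchanged when $\bs x$ and $\mcl D$ are translated together.

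\emph{Step 1: Choice of parameters.} For $z\in\mcl Z$, define the output distribution
\begin{align}
\mu_z(y)\triangleq e^{d(z)}\sqrt{W_0(y)W_z(y)}.
\end{align}
Direct substitution and translation by $-z$ give, respectively,
\begin{align}\label{eq-div}
D(\mu_z\|W_0)+D(\mu_z\|W_z)=2d(z),\qquad D(\mu_z\|W_z)=D(\mu_{-z}\|W_0).
\end{align}
If $z\neq0$, then $\mu_z\neq\mu_0=W_0$. Indeed, otherwise $W_z$ would be a positive multiple of $W_0$ on the support of $W_0$. The two supports have the same size, so this would force $W_z=W_0$. Consequently, the constants
\begin{align}
\kappa\triangleq\min_{z\in\mcl Z\setminus\{0\}}D(\mu_z\|W_z),\qquad c\triangleq\frac{\kappa\,(1-P_1(0))}{q^2}
\end{align}
are positive, and they depend only on the channel.

Fix $R'\in(R_*,R)$ with $\delta\triangleq R-R'\leq c/2$. Choose $\rho\geq1$ with $R(\rho)=R'$, and write $\Delta=\Delta(\rho)>0$. By \eqref{eq-regular}, $\Delta\leq\Eex(R')$. Let $\mcl T\subset\mcl Z^n$ be a type class whose type tends to $P_\rho$, so that $|\mcl T|\doteq q^ne^{-nR'}$. For $\bs u\in\mcl T$, put $\mu_{\bs u}=\mu_{u_1}\times\cdots\times\mu_{u_n}$. Since $P_\rho$ is even, \eqref{eq-div} implies
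\begin{align}\label{eq-divn}
D(\mu_{\bs u}\|W^n_{\bs 0})=n\Delta+o(n),\qquad D(\mu_{\bs u}\|W^n_{\bs u})=n\Delta+o(n).
\end{align}

\emph{Step 2: A linear code.} We claim that, for all large $n$, there is a linear code $L\subset\F_q^n$ with
\begin{align}\label{eq-L}
|L|\doteq e^{nR'},\qquad\mcl T+L=\F_q^n,\qquad p_e(L)\dleq e^{-n\Delta}.
\end{align}
The covering part follows the standard argument for random linear codes \cite{blinovskii}. Draw $\bs g_1,\bs g_2,\ldots$ independently and uniformly from $\F_q^n$. Let $\zeta_j$ be the fraction of vectors outside $\mcl T+\mathrm{span}(\bs g_1,\ldots,\bs g_j)$. For an independent uniform $\bs X$, the vectors $\bs X-\sum_{i\leq j}a_i\bs g_i$, $\bs a\in\F_q^j$, are uniform and pairwise independent. Chebyshev's inequality gives $\E[\zeta_j]\leq q^{n-j}/|\mcl T|$. Let $j_0$ be the first index for which this bound is at most $n^{-3}$. Then $n\zeta_{j_0}\leq\frac12$ with probability at least $1-1/n$.

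A vector $\bs x$ is uncovered at stage $j+1$ only if both $\bs x$ and $\bs x-\bs g_{j+1}$ are uncovered at stage $j$. Hence $\E[\zeta_{j+1}|\bs g_1,\ldots,\bs g_j]\leq\zeta_j^2$. By Markov's inequality, $n\zeta_{j+1}\leq(n\zeta_j)^2$ with probability at least $1-1/n$. Put $\ell=j_0+\lceil\log_2(n\log_2q)\rceil$. With probability tending to one, $\zeta_\ell<q^{-n}$, and so $\zeta_\ell=0$. Moreover, $q^\ell\doteq e^{nR'}$.

By \eqref{eq-regular},
\begin{align}
\E\Big[\sum_{\bs a\in\F_q^\ell\setminus\{\bs 0\}}e^{-d(\sum_ia_i\bs g_i)/\rho}\Big]\leq q^\ell e^{-n\Ex(\rho)/\rho}\doteq e^{-n\Delta/\rho}.
\end{align}
Choose generators for which $\zeta_\ell=0$ and this sum is at most twice its mean, and let $L$ be their span. The sum is less than one, so the generators are linearly independent. By the union--Bhattacharyya bound, $p_e(L)$ is at most the $\rho$-th power of the sum. This proves \eqref{eq-L}.

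\emph{Step 3: The best union of cosets is nearly locally optimal.} Let $m=q^k/|L|\doteq e^{n\delta}$. Let $\mcl C$ minimize the error probability among all unions of $m$ cosets of $L$, repetitions being allowed. We show that
\begin{align}\label{eq-G}
G(\mcl C)\leq3p_e(L).
\end{align}
Take a codeword $\bs a$, and let $\mcl O$ be the union of the other $m-1$ cosets. Put $f(\bs y)=\max_{\bs u\in\mcl O}W^n(\bs y|\bs u)$ and
\begin{align}
\Omega(\bs x)=\sum_{\bs y}\min\Big\{\max_{\bs u\in\bs x+L}W^n(\bs y|\bs u),\ f(\bs y)\Big\}.
\end{align}
The sum $\sum_{\bs y}\max_{\bs u\in\bs x+L}W^n(\bs y|\bs u)$ does not depend on $\bs x$. The error probability of $\mcl O\cup(\bs x+L)$ is therefore a constant plus $q^{-k}\Omega(\bs x)$, and so $\bs a$ minimizes $\Omega$.

Any nonnegative numbers $w_i$ with maximum $w^*$ satisfy
\begin{align}
\min\{w^*,f\}\leq\sum_i\min\{w_i,f\}\leq\min\{w^*,f\}+\sum_iw_i-w^*.
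\end{align}
Apply this to the likelihoods of the words in $\bs x+L$, and sum over $\bs y$. Since $\mcl O+L=\mcl O$, we get
\begin{align}
\Omega(\bs x)\leq|L|\,\omega(\bs x,\mcl O)\leq\Omega(\bs x)+|L|\,p_e(L).
\end{align}
Hence $\omega(\bs a,\mcl O)\leq\omega(\bs x,\mcl O)+p_e(L)$ for every $\bs x$. Lemma~\ref{lem-cost}, applied to $L$, gives $\omega(\bs 0,L\setminus\bs 0)\leq2p_e(L)$. Subadditivity and monotonicity now yield
\begin{align}
\omega(\bs a,\mcl C\setminus\bs a)\leq\omega(\bs a,\mcl O)+2p_e(L)\leq\omega(\bs x,\mcl C\setminus\bs a)+3p_e(L).
\end{align}
Minimizing over $\bs x$ and averaging over $\bs a$ proves \eqref{eq-G}.

\emph{Step 4: Every union of $m$ cosets is exponentially worse than $L$.} We show that, for some $\gamma>0$,
\begin{align}\label{eq-growth}
p_e(\mcl C)\dgeq e^{-n(\Delta-\gamma)}.
\end{align}
We use the usual change of measure. Let $\nu$ be a product distribution whose factors are among the $\mu_z$ and the $W_z$. Suppose that $D(\nu\|W^n_{\bs x})$ and $D(\nu\|W^n_{\bs u})$ are both at most $\Gamma<\infty$. The single-letter log-likelihood ratios are bounded. By Chebyshev's inequality, both $\log(\nu/W^n_{\bs x})$ and $\log(\nu/W^n_{\bs u})$ are at most $\Gamma+n^{2/3}$ on a set of $\nu$-probability at least $\frac34$, once $n$ is large. Therefore
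\begin{align}\label{eq-change}
\nu(B)\geq\tfrac12\quad\Longrightarrow\quad\sum_{\bs y\in B}\min\{W^n_{\bs x}(\bs y),W^n_{\bs u}(\bs y)\}\geq\tfrac14e^{-\Gamma-n^{2/3}}.
\end{align}

Fix a codeword, and translate the code so that this codeword is $\bs 0$. By \eqref{eq-L}, each of the other $m-1$ cosets contains a word $\bs u_j\in\mcl T$. We distinguish two cases.

Suppose first that $q$ of these words have the same distribution $\mu_{\bs u_j}$. Since $\mu_z\neq\mu_0$ for $z\neq0$, they have the same set $S$ of nonzero coordinates. As $P_\rho(0)\leq P_1(0)$, we have $|S|\geq n(1-P_1(0))-o(n)$. At every coordinate of $S$, two of the $q$ words agree. Thus some two of them, $\bs u$ and $\bs u'$, agree on a subset $S'\subset S$ with $|S'|\geq|S|/q^2$.

Form $\nu$ from $\mu_{\bs u}=\mu_{\bs u'}$ by replacing the factor at each $i\in S'$ with $W_{u_i}$. Each replacement lowers the divergences from both $W^n_{\bs u}$ and $W^n_{\bs u'}$ by at least $\kappa$. By \eqref{eq-divn} and \eqref{eq-change}, $\omega(\bs u,\mcl C\setminus\bs u)\dgeq e^{-n(\Delta-c)}$. All words in the coset of $\bs u$ have this same cost. Since $c\geq2\delta$, Lemma~\ref{lem-cost} gives
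\begin{align}\label{eq-caseA}
p_e(\mcl C)\dgeq\frac1{2m}e^{-n(\Delta-c)}\dgeq e^{-n(\Delta-\delta)}.
\end{align}

Otherwise, there are at least $(m-1)/q$ distinct distributions $\mu_{\bs u_j}$. View each as a word over the alphabet $\{\mu_z\}$, which has at most $q$ letters. Choose $\xi>0$ so that a $q$-ary Hamming ball of radius $\xi n$ has at most $e^{n\delta/4}$ points. Gilbert's procedure then selects at least $e^{n\delta/2}$ of the distributions, any two of which differ in more than $\xi n$ factors.

Choose $b>0$ so that any two distinct distributions $\mu_z$ have Bhattacharyya coefficient at most $e^{-b}$. Put $\gamma=\frac13\min\{\delta,b\xi\}$, and retain $N=\lceil e^{n\gamma}\rceil$ of the selected distributions. Their maximum-likelihood regions $B_j$ are disjoint, and $\mu_{\bs u_j}(B_j)\geq1-Ne^{-b\xi n}\geq\frac12$. By \eqref{eq-divn} and \eqref{eq-change},
\begin{align}\label{eq-caseB}
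\omega(\bs 0,\mcl C\setminus\bs 0)\geq\sum_{j\text{ retained}}\ \sum_{\bs y\in B_j}\min\{W^n_{\bs 0}(\bs y),W^n_{\bs u_j}(\bs y)\}\dgeq e^{-n(\Delta-\gamma)}.
\end{align}
These estimates are uniform in the codeword that was fixed. If the first case occurs for some codeword, \eqref{eq-caseA} gives \eqref{eq-growth}. If it never occurs, then \eqref{eq-caseB} holds for every codeword, and \eqref{eq-growth} follows from Lemma~\ref{lem-cost}.

\emph{Step 5: Conclusion.} By \eqref{eq-L}, \eqref{eq-G} and \eqref{eq-growth}, we have $G(\mcl C)\dleq e^{-n\gamma}p_e(\mcl C)$. Thus $\mcl C$ is $\eta_n$-locally optimal for all large $n$, and
\begin{align}
\limsup_{n\to\infty}-\frac1n\log p^\star(k,n,\eta_n)\leq\Delta\leq\Eex(R').
\end{align}
The function $\Eex$ is convex and finite on $(R_*,\infty)$, hence continuous there. Letting $R'\uparrow R$ completes the proof.

\subsection{Proof of Theorem \ref{thm-main} Outside the Expurgated Range}
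Let $R_1>R_{\mathrm x}$. The function $\Ex$ in \eqref{eq-regular} is concave, with slope $R(\rho)$. Hence the supremum in \eqref{eq-hull} is attained at $\rho=1$, and $\EJtwo\leq\EJr$. By \eqref{eq-full} and Lemma~\ref{lem-known}, every sequence of $\eta_n$-locally optimal codes attains $\EJr$. If $E_0-tE_s$ has negative slope at $\rho=1$, Lemma~\ref{lem-known} also gives the converse. We may therefore assume that $\EJr=E_0(1)-tE_s(1)$.

Draw the codewords $\bs X_{\bs u}$ independently and uniformly. By regularity, $\bar\psi_{\bs v}\triangleq\E[\psi_{\bs v}(\bs x)]$ does not depend on $\bs x$. Define
\begin{align}
\bar\psi=\sum_{\bs v}\bar\psi_{\bs v},\qquad A=\sum_{\bs u}\sqrt{p_{\bs u}},\qquad\sigma=Ae^{-nE_0(1)}.
\end{align}
Lemma~\ref{lem-cost} and \eqref{eq-pair} give $\E[p_e]\leq\bar\psi\leq A\sigma$. By Lemma~\ref{lem-known},
\begin{align}\label{eq-mean}
\bar\psi\doteq A\sigma\doteq e^{-n\EJr}.
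\end{align}
We show that no position is appreciably cheaper than the average one.

Fix $\bs v$, $\bs x$ and $\beta\in(0,R_1-R_{\mathrm x})$. Put $\chi_{\bs u}=\sqrt{p_{\bs u}}\,e^{-d(\bs X_{\bs u}-\bs x)}$ and $\tau=\sigma e^{-n\beta}$. Then $\sum_{\bs u}\E[\chi_{\bs u}]=\sigma$. For independent $\bs U\sim\tilde P_V^k$ and $\bs Z\sim P_1^n$,
\begin{align}\label{eq-trunc}
\sum_{\bs u}\E\big[\chi_{\bs u}\mathbf 1\{\chi_{\bs u}>\tau\}\big]=\sigma\,\mathbb P\big[-\log\tilde P_V^k(\bs U)+d(\bs Z)<n(E_0(1)+\beta)\big].
\end{align}
The random variable on the right is a sum of bounded independent terms, with mean $n(R_1+E_0(1)-R_{\mathrm x})+o(n)$. By Hoeffding's inequality, \eqref{eq-trunc} is at most $\sigma e^{-n\gamma}$ for some $\gamma\in(0,\beta/4]$ and all large $n$.

Let $\Phi$ be $\psi_{\bs v}(\bs x)/\sqrt{p_{\bs v}}$, computed using only the competitors $\bs u\neq\bs v$ with $\chi_{\bs u}\leq\tau$. By \eqref{eq-pair}, omitting a competitor $\bs u$ lowers this normalized cost by at most $\chi_{\bs u}$. Therefore
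\begin{align}
\Phi\leq\psi_{\bs v}(\bs x)/\sqrt{p_{\bs v}},\qquad\E[\Phi]\geq\bar\psi_{\bs v}/\sqrt{p_{\bs v}}-\sigma e^{-n\gamma}.
\end{align}
Let $\Phi_{\bs u}$ be the value of $\Phi$ when $\bs u$ is omitted. It is independent of $\bs X_{\bs u}$, and $0\leq\Phi-\Phi_{\bs u}\leq\chi_{\bs u}\mathbf 1\{\chi_{\bs u}\leq\tau\}$. Reveal the codewords one at a time. The increment of the Doob martingale of $\Phi$ at $\bs u$ equals that of $\Phi-\Phi_{\bs u}$. Thus the increments are bounded by $\tau$, and their conditional variances sum to at most $\tau\sigma$. Freedman's inequality \cite{freedman} bounds the probability of a downward deviation $s$ by $\exp(-s^2/(2\tau\sigma+2\tau s))$. In particular,
\begin{align}
\mathbb P\big[\Phi<\E[\Phi]-\sigma e^{-n\beta/4}\big]\leq\exp\big(-\tfrac14e^{n\beta/2}\big).
\end{align}
There are only exponentially many pairs $(\bs v,\bs x)$. Outside an event of doubly exponentially small probability, we therefore have
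\begin{align}\label{eq-flat}
\sum_{\bs v}\min_{\bs x}\psi_{\bs v}(\bs x)\geq\bar\psi-2A\sigma e^{-n\gamma}.
\end{align}
The nonnegative variable $\sum_{\bs v}\psi_{\bs v}(\bs X_{\bs v})$ has mean $\bar\psi$. Hence some code $\mcl C$ satisfying \eqref{eq-flat} also has $\sum_{\bs v}\psi_{\bs v}(\bs x_{\bs v})\leq\bar\psi+A\sigma e^{-n\gamma}$. By Lemma~\ref{lem-cost} and \eqref{eq-mean}, this code has $G(\mcl C)\leq3A\sigma e^{-n\gamma}$ and $p_e(\mcl C)\doteq A\sigma\doteq e^{-n\EJr}$. It is $\eta_n$-locally optimal for large $n$, as required.

\subsection{Proof of Theorem \ref{thm-exact}}
Fix $x\in\mcl B$, let $Y\sim V(\cdot|x)$, and put $\Lambda=2/(3V(Y|x))$. The expectation $\E[\sqrt\Lambda\log\Lambda]$ is negative for small $\varepsilon>0$ and positive at $\varepsilon=\frac23$. Choose $\varepsilon\in(0,\frac23)$ at which it vanishes. The strictly convex function $s\mapsto\log\E[\Lambda^s]$ is then minimized at $s=\frac12$, and it is zero at $s=0$. Hence
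\begin{align}\label{eq-F}
F\triangleq-\log\E[\sqrt\Lambda]=-\log\Big(\sqrt{\tfrac23}\sum_b\sqrt{V(b|x)}\Big)>0.
\end{align}
Let $\Sigma_j$ be a sum of $j$ independent copies of $\log\Lambda$, and put $h_j=\E[\min\{1,e^{\Sigma_j}\}]$. Tilting each copy by $\sqrt\Lambda$ gives $h_j=e^{-jF}\,\tilde{\E}[e^{-|\Sigma_j|/2}]$. Under the tilted law, $\Sigma_j$ is a fixed nonzero multiple of a centred binomial variable. By the de Moivre--Laplace local limit theorem, $h_je^{jF}\sqrt{j+1}$ lies between two positive constants. Thus $h_n\doteq e^{-nF}$, and there is a constant $c_0\in(0,1]$ such that
\begin{align}\label{eq-h}
h_j\geq c_0\,e^{(n-j)F}h_n\qquad\text{for all }0\leq j\leq n.
\end{align}

Put $i_0=F^{-1}\log(2/c_0)$ and $\theta=c_0\,2^{-i_0-2}$. Since $\log3/\log2$ is irrational, infinitely many pairs $(k,n)$ satisfy
\begin{align}
M\triangleq3^k=2^n+r,\qquad\tfrac\theta2\,2^n\leq r\leq\theta\,2^n.
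\end{align}
Along these pairs $k/n\to t$. Let $\mcl C_n$ consist of all the words of $\mcl A^n$ and $r$ extra words, the latter chosen jointly to minimize the error probability. By construction, moving an extra word gains nothing. We must show the same for the words of $\mcl A^n$. We again use the costs \eqref{eq-omega}.

The output distributions of the words of $\mcl A^n$ have disjoint supports, and their pointwise maximum is $3^{-n}$ everywhere. A word $\bs x$ with $j$ letters from $\mcl B$ overlaps exactly $2^j$ of these words, namely those that agree with it in its other coordinates. For each such word $\bs w$, \eqref{eq-example} gives $\omega(\bs x,\{\bs w\})=2^{-j}h_j$. Hence $\omega(\bs x,\mcl A^n)=h_j$.

We first bound the cost of an extra word. Let $\bs X$ be uniform on $\mcl B^n$. The function $\varphi(s)=\E[\min\{W^n(\bs y|\bs X),s\}]$ is nondecreasing and concave, and it does not depend on $\bs y$. Let $f(\bs y)$ be the largest likelihood among the other codewords, so that $\sum_{\bs y}f(\bs y)\leq M\leq2^{n+1}$. By Jensen's inequality, the expected cost of the position $\bs X$ is
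\begin{align}
\sum_{\bs y}\varphi(f(\bs y))\leq6^n\varphi(2\cdot3^{-n})\leq2\cdot6^n\varphi(3^{-n})=2h_n.
\end{align}
Every extra word therefore has cost at most $2h_n$. If it has $j$ letters from $\mcl B$, then $h_j\leq2h_n$, and \eqref{eq-h} forces $n-j\leq i_0$.

Now take $\bs w\in\mcl A^n$. Only the extra words overlap it, so
\begin{align}
\omega(\bs w,\mcl C_n\setminus\bs w)\leq r\,2^{i_0-n}\cdot2h_n\leq\tfrac12c_0h_n.
\end{align}
Moving $\bs w$ to another word of $\mcl A^n$ costs $1$. Moving it to a word with $j\geq1$ letters from $\mcl B$ costs at least $(1-2^{-j})h_j\geq\frac12c_0h_n$, by \eqref{eq-h}. Hence $\mcl C_n$ is locally optimal. Each extra word has cost at least $c_0h_n$, so Lemma~\ref{lem-cost} gives
\begin{align}
\frac{r}{2M}\,c_0h_n\leq p_e(\mcl C_n)\leq2h_n.
\end{align}
The exponent of $\mcl C_n$ is therefore $F$.

It remains to identify $F$. Let $Q$ be uniform on $\mcl B$. From \eqref{eq-example} and \eqref{eq-F},
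\begin{align}
\sum_xQ(x)e^{-d_B(x,\bar x)}=\begin{cases}\frac12e^{-F},&\bar x\in\mcl A,\\[2pt] \frac12e^{-2F},&\bar x\in\mcl B.\end{cases}
\end{align}
By \eqref{eq-game}, $\Ex(1)\geq F+\log2$. Averaging the second line over $\bar x\sim Q$ gives $E_0(Q,1)=2F+\log2$. The rate is $t\log3=\log2$, so $\EJtwo\geq F$ and $\EJr\geq2F$. Theorems~\ref{thm-ex} and~\ref{thm-rc}, applied to $\mcl C_n$, give the reverse inequalities.

\end{document}
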